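# A Fixed Decentralized POMDP on Which Multiagent A* Gains at Most One Stage over Brute Force

Claude

*Autonomous unpublished manuscript*

## Abstract

This article proves a lower bound for heuristic search in *decentralized partially observable Markov decision processes (Dec-POMDPs)*. On benchmark problems, the GMAA\*-ICE algorithm of Oliehoek, Spaan, Amato, and Whiteson reaches horizons far beyond those of brute-force search. We construct one fixed two-agent Dec-POMDP on which, at every horizon $h\ge3$, it generates more nodes than there are joint policies for horizon $h-1$. The count includes the nodes of its Bayesian game solver and holds for each of its standard heuristics. More generally, we prove an unconditional lower bound of $\exp(\Omega(|\mathcal O|^{h-1}))$, where $\mathcal O$ is an agent's observation set. It applies to every search that branches on individual actions in any order, clusters probabilistically equivalent histories, reuses refuted partial policies, and prunes with sum-of-squares bounds whose degree is a small constant fraction of the number of histories. It holds even if the search only has to certify the optimal value to within a small constant. Both the exponent and the degree are optimal up to constant factors. A second fixed Dec-POMDP, with two actions and two observations per agent, gives the bound $\exp(\Omega(2^h))$ for the same class of searches.

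## 1. Introduction

A team of agents that act on private observations must plan for every history that each member might see. In a Dec-POMDP, the number of joint policies is therefore doubly exponential in the horizon. Progress in optimal planning is often measured by how many stages an algorithm gains over enumerating them.

Seuken and Zilberstein (2008) argued that multiagent A\* (Szer, Charpillet, & Zilberstein, 2005) gains at most one stage, because a single deep node has too many children. Oliehoek, Spaan, Amato, and Whiteson (2013) removed this obstacle. Their algorithm, GMAA\*-ICE, merges equivalent histories and generates children only on demand, and on some benchmarks it gains hundreds of stages. They proposed several ways to go further: tighter heuristics, better Bayesian game solvers, other selection rules, and flattening their two nested searches into one. RS-MAA\* (Koops, Jansen, Junges, & Simão, 2023) later combined a flat search with tighter, recursive heuristics.

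This raises the question of whether the one-stage limit was an artifact of the first algorithm. Complexity theory does not settle it. Exact and approximate planning are NEXP-hard (Bernstein, Givan, Immerman, & Zilberstein, 2002; Rabinovich, Goldman, & Rosenschein, 2003), but those reductions enlarge the model along with the horizon, whereas a benchmark keeps it fixed. They are also too coarse, since gaining one stage changes the logarithm of the running time by only a constant factor. One could therefore hope that, on each fixed model, a good enough heuristic search gains more and more stages as the horizon grows.

We show that this hope fails for a broad class of searches, even when very strong heuristics are supplied at no cost.

### 1.1 Contributions

Let $J(h)$ be the number of joint policies for horizon $h$. The contributions are as follows.

1. We define *search certificates*, which record the work of a policy search. They allow any branching order, clustering, reuse of refuted partial policies, and pruning by sum-of-squares bounds of a given *level*. Runs of GMAA\*-ICE yield such certificates.

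2. We construct a fixed two-agent Dec-POMDP with returns in $\{0,1\}$ and constants $\alpha,\gamma>0$ with the following property. For every $h\ge3$, the optimal value is at most $1-\gamma$. Yet every certificate of level at most $\alpha|\mathcal O|^{h-1}$ that the value is below $1$ has size at least
$$\exp(\alpha|\mathcal O|^{h-1})\ \ge\ J(h-1)^2$$
(Theorem 1).

3. We deduce that on this model GMAA\*-ICE, using $Q_{\rm MDP}$, $Q_{\rm POMDP}$ or $Q_{\rm BG}$, generates more than $J(h-1)$ nodes in its two nested searches (Corollary 1).

4. We give a fixed model with binary actions and observations on which certificates of level up to $\alpha'2^h$ need size $\exp(\alpha'2^h)$, for a constant $\alpha'>0$ and all large $h$ (Theorem 2).

The hard games come from quantum Tanner codes (Leverrier & Zémor, 2022). Their use against sum-of-squares is due to Hopkins and Lin (2022) and Golowich and Kaufman (2023). The main new step is to generate such games, at all sizes, from one finite-state environment while losing only a constant fraction of the observation histories. To do this, we let the agents perform the arithmetic that the environment cannot, and we use expansion to show that cheating does not close the gap.

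### 1.2 Organization

Section 2 gives background, and Section 3 defines certificates. Section 4 constructs the Dec-POMDP and bounds its value. Section 5 proves the lower bounds. Sections 6 to 8 cover related work, future work and conclusions. Two longer proofs are in the appendix.

## 2. Background

**Definition 1.** A two-agent *Dec-POMDP* consists of a finite state set, an initial state distribution, finite action and observation sets $\mathcal A$ and $\mathcal O$ for each agent, transition probabilities $\Pr(s'\mid s,\boldsymbol a)$, observation probabilities $\Pr(\boldsymbol o\mid\boldsymbol a,s')$, and rewards $R(s,\boldsymbol a)$. None of these depends on the stage or on the horizon $h$. We assume $|\mathcal A|,|\mathcal O|\ge2$.

A *decision point* is an agent together with one of its observation histories of length less than $h$. There are at most $4|\mathcal O|^{h-1}$ decision points. A joint policy $\pi$ gives each of them an action, so
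$$J(h)=|\mathcal A|^{2(|\mathcal O|^h-1)/(|\mathcal O|-1)},\qquad \ln J(h)\le4|\mathcal O|^{h-1}\ln|\mathcal A|. \tag{2.1}$$
The value $V(\pi)$ is the expected sum of rewards over stages $0,\dots,h-1$, and $V^*=\max_\pi V(\pi)$.

An *assignment* is a pair $(p,a)$ of a decision point and an action. A *partial policy* $\varphi$ is a set of assignments with distinct decision points. Its *completions* are the joint policies $\pi\supseteq\varphi$.

### 2.1 Heuristic Search Methods

GMAA\*-ICE runs A\* over partial policies that specify the first $t$ stages. The choice for stage $t$ is a *collaborative Bayesian game (CBG)* whose types are the agents' histories. Two histories of an agent are merged if they are *probabilistically equivalent*, meaning that they induce the same distribution over the state and the other agent's history.

A second A\* search, BaGaBaB, delivers the solutions of each CBG in decreasing order of heuristic value. It branches on the joint action for one joint type at a time. It bounds a node by letting each remaining joint type take its best joint action.

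The payoffs of the CBGs come from relaxations. The heuristic $Q_{\rm BG}$ assumes that observations are shared with a delay of one stage. The heuristics $Q_{\rm POMDP}$ and $Q_{\rm MDP}$ are at least as large (Oliehoek, Spaan, & Vlassis, 2008).

### 2.2 Expanders and Codes

The construction uses two published results. The first is the expansion of the congruence quotients of $\mathrm{SL}_2(\mathbb Z)$.

**Fact 1** (Selberg, 1965; see Lubotzky, 1994, Chapter 4). *There is $\lambda_0<1$ such that the following holds for every $n\ge2$. Consider the random walk on $\mathrm{SL}_2(\mathbb Z/n)$ that multiplies by a uniformly chosen member of the list*
$$I,\quad\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.$$
*Its transition operator has norm at most $\lambda_0$ on functions of mean zero.*

Let $\mathbb F=\mathbb F_5$, and let $|x|$ denote the number of nonzero entries of $x$. For linear codes $C_1,C_2\subseteq\mathbb F^\Delta$, the code $C_1\otimes C_2$ consists of the matrices with all columns in $C_1$ and all rows in $C_2$. The code
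$$C_1\boxplus C_2=(C_1^\perp\otimes C_2^\perp)^\perp$$
consists of the sums $x^{\rm col}+x^{\rm row}$, where $x^{\rm col}$ has its columns in $C_1$ and $x^{\rm row}$ has its rows in $C_2$. The pair $(C_1,C_2)$ is *$\kappa$-product-expanding* if every $x\in C_1\boxplus C_2$ has such a decomposition with
$$|x|\ \ge\ \kappa\Delta\big(\#\text{nonzero columns of }x^{\rm col}+\#\text{nonzero rows of }x^{\rm row}\big).$$

**Fact 2** (Kalachev & Panteleev, 2022, Theorem 1, applied to a random pair and its dual). *There is $\kappa\in(0,1]$ such that, for all large $\Delta$, there are codes $C_1,C_2\subseteq\mathbb F^\Delta$ of dimension $\lfloor\Delta/2\rfloor$ for which both $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$ are $\kappa$-product-expanding.*

## 3. Search Certificates

This section defines the searches to which the lower bound applies. Section 3.1 treats heuristics, and Section 3.2 treats branching and clustering.

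### 3.1 Heuristics

A *$d$-junta* is a function that depends on at most $d$ of its variables. A function has *degree at most $d$* if it is a linear combination of $d$-juntas. In this section, the variables are the actions at the decision points.

**Definition 2.** A number $u$ is a *level-$d$ bound* at $\varphi$ if there are real functions $f_1,f_2,\dots,f_n$ of degree at most $d$ such that
$$u-V(\pi)=\sum_k f_k(\pi)^2\qquad\text{for all }\pi\supseteq\varphi. \tag{3.1}$$

We charge nothing for finding or storing the $f_k$. Every level-$d$ bound is admissible, and every larger number is again a level-$d$ bound. A nonnegative $d$-junta is the square of a $d$-junta. A heuristic may therefore use, for free, every true inequality about any $d$ decision points.

For $k\ge1$, let $H_k(\varphi)$ be the optimal value, subject to $\varphi$, when the first $k$ joint observations are made public for use in the last $k$ stages.

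**Proposition 1.** *If $h\ge2k+1$, then $H_k(\varphi)$ is a bound of level $8|\mathcal O|^{h-1-k}$. So is every finite node value that GMAA\*-ICE or BaGaBaB computes from $Q_{\rm MDP}$, $Q_{\rm POMDP}$ or $Q_{\rm BG}$, with past rewards included.*

*Proof.* Call a decision point *early* if its stage is less than $h-k$. There are at most $4|\mathcal O|^{h-1-k}$ early points.

For a sequence $o$ of $k$ joint observations, let $V_o(\pi)$ be the contribution to $V(\pi)$ of the plays that begin with $o$. It depends on the early points and on at most $4|\mathcal O|^{h-1-k}$ others. For $\pi\supseteq\varphi$, let $M_o(\pi)$ be the maximum of $V_o$ over the completions of $\varphi$ that agree with $\pi$ at the early points. Then $H_k(\varphi)=\max_{\pi\supseteq\varphi}\sum_oM_o(\pi)$, and
$$H_k(\varphi)-V=\Big(H_k(\varphi)-\sum_oM_o\Big)+\sum_o(M_o-V_o).$$
On the completions of $\varphi$, every bracket is a nonnegative junta of the required size.

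With one-stage-delayed sharing, the first $k$ joint observations are public from stage $k+1\le h-k$ onwards. Hence the $Q_{\rm BG}$ value of a node is at least $H_k(\varphi)$. BaGaBaB's bound and the other two heuristics relax the problem further. □

For $k=1$, the proposition covers every relaxation in which both agents know the first joint observation by the last stage. This includes the recursive heuristics of Szer et al. (2005) and Koops et al. (2023), which make an initial segment of the joint observations public. It does so even if their subproblems are solved exactly.

### 3.2 Branching, Clustering and Incremental Expansion

Our models have $V^*<1$, and we ask how much work it takes to establish this inequality.

**Definition 3.** A *level-$d$ certificate* is a sequence of partial policies that ends with the empty one, in which each entry $\varphi$ satisfies one of the following rules.

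- **Bound.** Some $u<1$ is a level-$d$ bound at $\varphi$.
- **Branch.** There is a decision point $p$, unassigned in $\varphi$, such that for every action $a$ the set $\varphi\cup\{(p,a)\}$ contains an earlier entry.
- **Cluster.** For some $t$, the entry $\varphi$ assigns an action to every decision point that it reaches with positive probability before stage $t$. It also assigns different actions to two reachable stage-$t$ histories of one agent, whose conditional distributions over the state and the other agent's history have intersecting supports.

The *size* of a certificate is its number of entries.

The Cluster rule is deliberately generous. It permits lossless clustering, and also lossy merging of any two histories whose distributions are at total variation distance less than one. The Branch rule prescribes no order and lets an entry be used many times. It therefore covers nested and flat searches, any selection rule, restarts, and the recording of refuted partial policies.

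**Proposition 2.** *Suppose that $V^*<1$ and that GMAA\*-ICE terminates after generating $n$ nodes, counting those of BaGaBaB. If all its finite node values are level-$d$ bounds, then there is a level-$d$ certificate of size at most $8|\mathcal A|^3|\mathcal O|^{h-1}n$.*

*Proof.* Join the searches into one tree. Identify each expanded outer node with the root of its BaGaBaB search, and each delivered solution with the corresponding outer child. A last-stage solver may stop early because a complete policy attains the outer node's value. In that case, make the outer node a leaf.

At termination, every leaf has heuristic value at most $V^*$. This is immediate for nodes pruned against the value of a complete policy, and for open nodes of a finished last-stage solver. The children that incremental expansion never produced lie below open BaGaBaB nodes. The values of these open nodes are at most that of the last delivered solution. That value was carried by the parent's placeholder when the placeholder was pruned. Thus the Bound rule applies to every leaf.

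An expansion in BaGaBaB assigns actions to at most two clusters. Replace it by branching on their member histories one at a time. Whenever two members of a cluster receive different actions, close the branch by the Cluster rule. At most $|\mathcal A|^2$ branches stay open at each depth, so this takes at most $4|\mathcal A|^3|\mathcal O|^{h-1}$ entries. Finally, list the tree with children before parents. □

## 4. A Fixed Hard Dec-POMDP

We first describe a family of CBGs. We then build an environment that generates them, and bound its optimal value.

### 4.1 The Bayesian Game

Take $\kappa$ from Fact 2 and put $\lambda=\kappa^4/128$. Choose $n$ so large that $\lambda_0^n\le\lambda$ and that Fact 2 applies to $\Delta=5^n$. Let $g_1,\dots,g_\Delta\in\mathrm{SL}_2(\mathbb Z)$ list, with repetitions, all products of $n$ matrices from Fact 1.

Fix $C_1,C_2$ from Fact 2 and put
$$W=C_1\otimes C_2,\qquad c=\frac{\lambda}{4\Delta},\qquad\Gamma=\frac{33\Delta^2}{\kappa^2}.$$
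Let $Z$ be the outer product of a column vector outside $C_1$ and a nonzero row vector in $C_2$. Then
$$Z\in C_1\boxplus C_2,\qquad Z\notin W. \tag{4.1}$$
All these objects are now fixed.

Let $r\ge2$ be a power of two and let $t\ge1$. A *determinant class* $G$ is the set of $2\times2$ matrices modulo $r^t$ that have one given determinant congruent to $1$ modulo $r$. The group $\mathrm{SL}_2(\mathbb Z/r^t)$ acts simply transitively on $G$ from either side. Hence $G$ has
$$N=N_t=\tfrac34r^{3t}$$
elements.

Let $X\in G$ and $i,j\in\{1,\dots,\Delta\}$ be independent and uniform. Let $X'$ be any one of $g_iX$, $Xg_j$ and $g_iXg_j$. For subsets $S_1,S_2\subseteq G$ of densities $s_1,s_2$, Fact 1 and the expander mixing lemma give
$$\Pr(X\in S_1,\ X'\in S_2)\le s_1s_2+\lambda\sqrt{s_1s_2}. \tag{4.2}$$

**Definition 4.** In the *matrix game* on $G$, agent 1 has type $X$ and agent 2 has type $g_iXg_j$. The *label* $(i,j)$ is not shown to them. Each agent answers with a matrix in $W$. They win if the $(i,j)$ entries of their answers sum to $Z(i,j)$.

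To analyze the game, take four copies $G_{00},G_{10},G_{01},G_{11}$ of $G$ and call their elements *vertices*. Call each triple $q=(X,i,j)$ a *square*, with corners
$$X\in G_{00},\qquad g_iX\in G_{10},\qquad Xg_j\in G_{01},\qquad g_iXg_j\in G_{11}.$$
Let $Q$ be the set of the $\Delta^2N$ squares. Each vertex is a corner of exactly one square with each label. A vector $x\in\mathbb F^Q$ therefore has a *local view* $x_v\in\mathbb F^{\Delta\times\Delta}$ at each vertex $v$. We call $G_{00}\cup G_{11}$ and $G_{10}\cup G_{01}$ the two *diagonals*.

A joint policy for the game is a tuple $w=(w_v)$ of $2N$ variables in $W$, indexed by $G_{00}\cup G_{11}$. Define $\partial w,z\in\mathbb F^Q$ by
$$(\partial w)(q)=w_{v}(i,j)+w_{v'}(i,j),\qquad z(q)=Z(i,j),$$
where $q$ has label $(i,j)$ and corners $v\in G_{00}$ and $v'\in G_{11}$. Let $\mathrm{lose}_q(w)$ be the indicator of $(\partial w)(q)\ne z(q)$. It is a 2-junta.

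At a vertex of $G_{10}$, each row of the local view consists of the same squares as a row at a vertex of $G_{00}$. Each column is a column at a vertex of $G_{11}$. At $G_{01}$, the roles of $G_{00}$ and $G_{11}$ are exchanged. Together with (4.1), this shows:
$$\text{all local views of $\partial w$ and of $z$ on $G_{10}\cup G_{01}$ lie in }C_1\boxplus C_2. \tag{4.3}$$

The next lemma is the known small-set expansion of quantum Tanner codes (Hopkins & Lin, 2022), in the form that we need. We include a proof because our generators may repeat and our constants must not depend on $r$ or $t$.

**Lemma 1** (Small-set expansion). *Let $(C,C')$ be either $(C_1,C_2)$ or $(C_1^\perp,C_2^\perp)$, and choose a diagonal. Let $B\subseteq\mathbb F^Q$ be spanned by the vectors obtained by placing a word of $C\otimes C'$ on the squares at one vertex of that diagonal. For $x\in\mathbb F^Q$, let $U$ be the set of vertices $v$ of the other diagonal with $x_v\notin C\boxplus C'$. If $|x|\le cN$, then some $x'\in x+B$ has $|x'|\le\Gamma|U|$.*

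*Proof.* See Appendix A.1. □

**Lemma 2.** *Every joint policy loses the matrix game with probability at least $c/\Delta^2$.*

*Proof.* Suppose that $|z-\partial w|\le cN$. Apply Lemma 1 to $x=z-\partial w$, the pair $(C_1,C_2)$ and the diagonal $G_{00}\cup G_{11}$. Here $B$ is the image of $\partial$, and $U$ is empty by (4.3). Hence $z=\partial w'$ for some $w'$.

For each label, sum this equation over $X\in G$. Since $X\mapsto g_iXg_j$ is a bijection, we get $NZ=\sum_vw'_v\in W$. But $N$ is not divisible by $5$, so this contradicts (4.1). □

### 4.2 Generating the Game with Finitely Many States

A finite-state environment can compute $g_iXg_j$ from $X$ digit by digit, because the carries stay bounded. The difficulty is to sample $X$ from a single determinant class, since a determinant involves products of long numbers. Sampling all four entries freely would spread about $r^{4t}$ histories over separate games of size $N_t$. This would lose a quarter of the horizon.

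We therefore ask the agents to say which digits keep the determinant correct. A *digit* is a $2\times2$ matrix with entries in $\{0,\dots,r-1\}$.

**Definition 5.** The Dec-POMDP $\mathcal M_r$ has $|\mathcal O|=r^3$ and $|\mathcal A|=r+|W|$. An action either *announces* an element of $\mathbb Z/r$ or *answers* with an element of $W$. The initial state contains a uniform label $(i,j)$, which never changes, and the carry matrix $K_0=0$. Until the process halts, stage $t$ proceeds as follows.

1. Suppose that the agents announce $\tau_1$ and $\tau_2$.
   - If $t=0$, the environment draws $X_0$ uniformly from the digits of determinant $1$ modulo $r$.
   - If $t\ge1$, it draws $X_t$ uniformly from the $r^3$ digits with $\operatorname{tr}(X_0^{-1}X_t)\equiv\tau_1\pmod r$.
   - It computes a digit $Y_t$ and an integer matrix $K_{t+1}$ from
   $$g_iX_tg_j+K_t=Y_t+rK_{t+1}. \tag{4.4}$$
   - If $t\ge1$ and $\operatorname{tr}(Y_0^{-1}Y_t)\not\equiv\tau_2\pmod r$, the process halts.
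   - Otherwise agent 1 observes the lexicographic rank of $X_t$ in the set from which it was drawn. Agent 2 observes the rank of $Y_t$ in the corresponding set, defined from $Y_0$ and $\tau_2$ when $t\ge1$.
2. Suppose that $t\ge1$ and both agents answer. They receive reward $1$ if the $(i,j)$ entries of their answers sum to $Z(i,j)$. In either case the process halts.
3. Any other joint action halts the process.

All other rewards are zero. After halting, both agents receive a fixed observation.

The state stores the label, $X_0$, the carry, the current joint observation, and whether the process is new, running or halted. Choose $\zeta$ so that the entries of $g_iX_tg_j$ are always at most $\zeta(r-1)$ in absolute value. By (4.4) and induction, those of $K_t$ are at most $\zeta+1$. Thus the state set is finite and does not depend on $h$.

After $t$ digits, agent 1 can reconstruct $X=\sum_{s<t}r^sX_s$ from its own history, and agent 2 can reconstruct $Y=\sum_{s<t}r^sY_s$. By (4.4), $Y\equiv g_iXg_j\pmod{r^t}$. Moreover, for $t\ge1$,
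$$\det(X+r^tX_t)\equiv\det X+r^t\operatorname{tr}(X_0^{-1}X_t)\pmod{r^{t+1}}. \tag{4.5}$$

Call agent 1 *honest* if it announces $0$ at stage $0$ and $(1-\det X)/r^t \bmod r$ at each stage $t\ge1$. Define honesty for agent 2 in the same way, using $Y$. By (4.5), an honest announcement admits exactly the digits that keep the determinant equal to $1$.

If both agents are honest, induction shows that $X$ is uniform on $\mathrm{SL}_2(\mathbb Z/r^t)$ and independent of the label. Since $\det Y\equiv\det X\pmod{r^t}$, agent 2's announcements are never rejected. Honest agents who answer at stage $t$ therefore play exactly the matrix game on $\mathrm{SL}_2(\mathbb Z/r^t)$.

### 4.3 The Optimal Value

The agents need not be honest, and they may answer at times that depend on their histories. Expansion prevents them from closing the gap in this way.

**Lemma 3.** *Put $\gamma=c/(4\Delta^2)$. For every power of two $r\ge2$ and every horizon, $\mathcal M_r$ has $V^*\le1-\gamma$.*

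*Proof.* Fix a joint policy $\pi$. Consider one agent alone, and feed it uniformly random digits from the sets that its announcements allow. Call a matrix with $t\ge1$ digits a *stopping matrix* if the agent can receive those digits and then answers for the first time. Each such matrix occurs with probability $1/N_t$, and these events are disjoint.

For a determinant class $G$, let $s_1(G)$ and $s_2(G)$ be the densities in $G$ of the two agents' stopping matrices. Let $\sigma_G$ be their mean. Summing over the classes of all lengths gives $\sum_G\sigma_G\le1$.

In the actual process, the agents both answer with matrices $X$ and $g_iXg_j$ only if these are stopping matrices for them. Given the label, each such pair occurs with probability $1/N_t$. Hence $V(\pi)=\sum_Gv_G$, where $v_G$ is the probability, in the matrix game on $G$, that both types are stopping matrices and the answers win.

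We have three bounds:
$$v_G\le\sigma_G,\qquad v_G\le\sigma_G^2+\lambda\sigma_G,\qquad v_G\le1-4\gamma.$$
The first holds because $v_G\le\min(s_1(G),s_2(G))$. The second follows from (4.2). The third follows from Lemma 2, after extending the answers arbitrarily to all types.

Since $\lambda\le1/4$, a class with $\sigma_G\le1/2$ has $v_G\le\frac34\sigma_G$. If all classes are of this kind, then $V(\pi)\le3/4\le1-\gamma$. Otherwise exactly one class $G$ has $\sigma_G>1/2$, and
$$V(\pi)\le v_G+\tfrac34(1-\sigma_G)\le\tfrac34+\tfrac14v_G\le1-\gamma.\qquad□$$

## 5. Lower Bounds

We now show that short certificates cannot detect this gap. Section 5.1 gives a functional under which the matrix game appears to be won with certainty. Section 5.2 uses it to bound the size of certificates, and Sections 5.3 and 5.4 derive the theorems.

### 5.1 Pseudo-Expectations

Fix the matrix game on $G=\mathrm{SL}_2(\mathbb Z/r^t)$. Degrees now refer to its variables $w_v$.

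**Definition 6.** A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathbf E}$ on the real functions of $w$ of degree at most $2D$, such that $\tilde{\mathbf E}[1]=1$ and $\tilde{\mathbf E}[f^2]\ge0$ whenever $f$ has degree at most $D$. It is *perfect* if $\tilde{\mathbf E}[\mathrm{lose}_q]=0$ for every square $q$.

**Lemma 4.** *Put $\eta=c/(32\Gamma)$ and $e=\lceil\eta N\rceil$. If $\eta N\ge1$, then there is a perfect pseudo-expectation of level $4e$.*

*Proof.* See Appendix A.2. □

On any $D$ variables, a level-$D$ pseudo-expectation is an ordinary probability distribution. It can also be conditioned. Let $I$ be a $\{0,1\}$-valued $k$-junta with $k\le D-2$ and $\tilde{\mathbf E}[I]>0$. Since $If^2=(If)^2$, the functional
$$f\mapsto\tilde{\mathbf E}[If]\,/\,\tilde{\mathbf E}[I]$$
is a pseudo-expectation of level $D-k$. Events of probability zero on at most two variables keep probability zero. In particular, conditioning preserves perfection.

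### 5.2 The Size of Certificates

**Definition 7.** A *$\Lambda$-embedding* of the matrix game in a Dec-POMDP with horizon $h$ is a map $w\mapsto\pi_w$ to joint policies with three properties.

1. Each action $\pi_w(p)$ depends on at most one variable. The indicator $I_{p,a}(w)$ of $\pi_w(p)=a$ is nonconstant for at most $\Lambda N$ assignments $(p,a)$.
2. $V(\pi_w)=1-|Q|^{-1}\sum_q\mathrm{lose}_q(w)$.
3. The Cluster rule applies to no partial policy each of whose assignments occurs in some $\pi_w$.

**Lemma 5.** *Suppose that $\eta N\ge1$ and that a $\Lambda$-embedding exists. Then every certificate of level at most $2\eta N$ has size at least $\exp(\eta^2N/\Lambda)$.*

*Proof.* Suppose that a certificate has size $m<\exp(\eta^2N/\Lambda)$. Start from the pseudo-expectation of Lemma 4.

Relative to the current pseudo-expectation, call an assignment *void*, *sure* or *open* according to whether $\tilde{\mathbf E}[I_{p,a}]$ is $0$, is $1$, or lies strictly between. An entry is *live* if it contains no void assignment. It is *wide* if it is live and contains more than $e$ open assignments. Conditioning preserves void and sure assignments, so it creates no new wide entries.

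*Removing the wide entries.* At most $\Lambda N$ assignments are open. If wide entries exist, some open assignment $(p,a)$ therefore belongs to at least a fraction $e/(\Lambda N)$ of them. Condition on $1-I_{p,a}$. This costs one level, and those entries cease to be live.

After at most $e$ such steps, the number of wide entries is at most $m\exp(-e^2/(\Lambda N))<1$. We obtain a perfect pseudo-expectation $\tilde{\mathbf E}$ of level at least $3e$ under which no entry is wide.

*Induction along the certificate.* For a live entry $\varphi$, let $I_\varphi$ be the product of the indicators of its open assignments. It is an $e$-junta, so $\tilde{\mathbf E}[I_\varphi]\ge0$. We claim that $\tilde{\mathbf E}[I_\varphi]=0$ for every live entry. This is a contradiction, since the last entry is live and has $I_\varphi=1$.

The Cluster rule applies to no live entry, by property 3.

Suppose that $\varphi$ follows by branching on $p$, and let $a$ be an action. If $(p,a)$ is void, then $\tilde{\mathbf E}[I_\varphi I_{p,a}]=0$. Otherwise, the earlier entry $\psi\subseteq\varphi\cup\{(p,a)\}$ is live, and $0\le I_\varphi I_{p,a}\le I_\psi$. These inequalities involve at most $e+1$ variables, so by induction $\tilde{\mathbf E}[I_\varphi I_{p,a}]=0$ again. Summing over $a$ proves the claim for $\varphi$.

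Finally, suppose that $\varphi$ satisfies (3.1) with $u<1$, and that $\tilde{\mathbf E}[I_\varphi]>0$. Condition on $I_\varphi$. The result $\tilde{\mathbf E}'$ is perfect, has level at least $2e$, and makes every assignment of $\varphi$ sure.

For each variable $w_v$, let $W_v\subseteq W$ be the set of values that satisfy all assignments of $\varphi$ depending on $w_v$. This set has probability one, so it is nonempty. Choose a map $\rho_v:W\to W_v$ that fixes $W_v$ pointwise, and let $\rho$ apply these maps coordinatewise. Then $\pi_{\rho(w)}\supseteq\varphi$ for every $w$, and so
$$u-V(\pi_{\rho(w)})=\sum_kf_k(\pi_{\rho(w)})^2.$$
By property 1, each $f_k(\pi_{\rho(w)})$ has degree at most $2e$ in $w$. Thus $\tilde{\mathbf E}'$ of the right side is nonnegative.

The 2-juntas $\mathrm{lose}_q(\rho(w))$ and $\mathrm{lose}_q(w)$ agree with probability one. By property 2, $\tilde{\mathbf E}'$ of the left side is therefore $u-1<0$. This contradiction completes the induction. □

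### 5.3 Comparing to Brute-Force Search

**Theorem 1.** *There are a fixed two-agent Dec-POMDP, with rational probabilities and returns in $\{0,1\}$, and constants $\gamma>0$ and $\alpha\ge8/|\mathcal O|$, such that for every $h\ge3$:*

1. *$V^*\le1-\gamma$;*
2. *every certificate of level at most $\alpha|\mathcal O|^{h-1}$ has size at least $\exp(\alpha|\mathcal O|^{h-1})\ge J(h-1)^2$.*

*Proof.* Put $\alpha=3\eta^2/(8|W|)$, which does not depend on $r$. Fix a power of two $r$ so large that
$$\alpha r^3\ge8\ln(r+|W|), \tag{5.1}$$
and take $\mathcal M_r$. Then $\alpha|\mathcal O|\ge8$, and part 1 is Lemma 3.

Let $t=h-1$, so that $N=\frac34|\mathcal O|^{h-1}$. By (5.1), $\eta N\ge1$. Let $\pi_w$ be honest at stages $0,\dots,h-2$ and answer according to $w$ at the last stage. At unreachable decision points it takes a fixed action.

Properties 1 and 2 of an embedding hold with $\Lambda=2|W|$. For property 3, a partial policy of the stated kind is honest before the last stage. Under honest play, the label and one agent's history determine the other agent's matrix, and hence its history. The state contains the label. Distinct histories of an agent therefore induce distributions with disjoint supports.

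Since $\alpha|\mathcal O|^{h-1}=\eta^2N/\Lambda\le2\eta N$, Lemma 5 gives the bound on the size. Finally, (2.1) and (5.1) give
$$2\ln J(h-1)\le8|\mathcal O|^{h-2}\ln|\mathcal A|\le\alpha|\mathcal O|^{h-1}.\qquad□$$

**Corollary 1.** *On this Dec-POMDP, for every $h\ge3$, GMAA\*-ICE with $Q_{\rm MDP}$, $Q_{\rm POMDP}$ or $Q_{\rm BG}$ generates more than $J(h-1)$ nodes, counting those of BaGaBaB.*

*Proof.* By Proposition 1 with $k=1$, its node values are bounds of level $8|\mathcal O|^{h-2}\le\alpha|\mathcal O|^{h-1}$. By Proposition 2 and Theorem 1, it generates at least $J(h-1)^2/(8|\mathcal A|^3|\mathcal O|^{h-1})$ nodes. Writing $n=|\mathcal O|^{h-2}\ge8$, we have
$$J(h-1)\ge|\mathcal A|^{2n+2}\ge|\mathcal A|^3\,2^{2n-1}>8|\mathcal A|^3n^2\ge8|\mathcal A|^3|\mathcal O|^{h-1}.\qquad□$$

### 5.4 Two Actions and Two Observations

Oliehoek et al. (2013, Section 5.5) illustrate doubly exponential growth with two agents, two actions and two observations. The lower bound extends to this smallest case, at the cost of a constant number of stages.

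**Theorem 2.** *There are a fixed two-agent Dec-POMDP with $|\mathcal A|=|\mathcal O|=2$ and returns in $\{0,1\}$, and constants $\alpha',\gamma>0$, such that the following holds for all sufficiently large $h$. We have $V^*\le1-\gamma$, and every certificate of level at most $\alpha'2^h$ has size at least $\exp(\alpha'2^h)$.*

*Proof.* We run $\mathcal M_2$ in rounds of three stages. The first actions of a round are the announcements. The environment performs one step of $\mathcal M_2$, stores both three-bit observations, and reveals them to their owners one bit per stage. The second actions are ignored.

The third actions are flags. Two zeros start another round, and unequal flags halt the process. After two ones, the agents spell their answers during $b=\lceil\log_2|W|\rceil$ stages with constant observations. A fixed surjection $\{0,1\}^b\to W$ decodes the answers. The reward is paid at the last of these stages, and the process halts. The label always remains in the state.

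Each agent can simulate its binary policy inside $\mathcal M_2$, answering whenever it would have raised its flag. An answer cut off by the horizon is completed arbitrarily. With a long enough horizon for $\mathcal M_2$, this does not reduce the value. Lemma 3 thus gives $V^*\le1-\gamma$.

Let $t=\lfloor(h-b)/3\rfloor$, so that $N=\frac348^t\ge2^{h-b-3}$. Let $\pi_w$ announce honestly, raise both flags in round $t$, and spell fixed encodings of the answers in $w$. All its other actions are zero. Properties 1 and 2 of an embedding hold with $\Lambda=4b$.

For property 3, the announcements and flags do not depend on $w$, and the spelled bits do not affect observations. The label, the stored observations and one agent's history again determine the other agent's history. Lemma 5 now gives the result with $\alpha'=\eta^2/(b\,2^{b+5})$. □

By Proposition 1 with a large constant $k$, the three standard heuristics fall within this level for large $h$. By Proposition 2 and (2.1), GMAA\*-ICE gains only a bounded number of stages on this model.

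### 5.5 Discussion

Both parameters in the theorems are optimal up to constant factors. The complete branching tree is a level-0 certificate with fewer than $2J(h)=\exp(O(|\mathcal O|^{h-1}))$ entries. At level $4|\mathcal O|^{h-1}$, the function $V^*-V$ is itself a nonnegative junta, so one entry suffices.

The bounds also apply to approximate planning with a guarantee. Suppose that a search prunes every node whose bound exceeds its best policy's value by at most $\varepsilon$, where $\varepsilon<\gamma$. Then it prunes only with bounds below $1$, and so it still produces a certificate.

The results have three limitations. First, the models are very large and $\gamma$ is very small, so the theorems make no prediction about the usual benchmarks. Second, the difficulty lies in proving an upper bound, and we do not claim that good policies are hard to find. Third, the theorems concern the rules of Definition 3. They do not cover general dominance pruning, symmetry arguments, cutting planes, or algebra over finite fields. Lemma 2 itself uses such algebra.

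## 6. Related Work

The one-stage estimate of Seuken and Zilberstein (2008) rests on the full expansion of a node, so it does not apply to GMAA\*-ICE or its successors. The hardness results of Bernstein et al. (2002) and Rabinovich et al. (2003) concern all algorithms. However, they use growing models, and they yield doubly exponential running times only under complexity assumptions. We know of no earlier lower bound for clustered, incremental search that has the optimal exponent on a fixed model.

Koops, Junges, and Jansen (2024) obtain upper bounds by periodically revealing the state. In $\mathcal M_r$, any running state determines the first joint observation. Revealing it therefore gives a bound of at least $H_1$, to which Theorem 1 applies. In classical planning, Helmert and Röger (2008) showed that A\* can need exponentially many nodes even with nearly perfect heuristics.

The closest technical work is in proof complexity. Grigoriev (2001) and Schoenebeck (2008) proved linear sum-of-squares degree bounds for parity constraints, and the proof of Lemma 4 follows their construction. Hopkins and Lin (2022) obtained explicit instances with linear degree and a constant gap from quantum Tanner codes. Golowich and Kaufman (2023) made such instances strongly explicit by planting a codeword and choosing a group of order coprime to the field size. Lemma 2 uses a version of their idea. Strong explicitness allows a general computation on the names of the variables, whereas a fixed Dec-POMDP must make one pass with constant memory. Sections 4.2 and 4.3 meet this requirement without reducing the exponent.

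The proof of Lemma 1 follows the minimal-decomposition arguments of Leverrier and Zémor (2022, 2023) and of Dinur, Hsieh, Lin, and Vidick (2023). Lemma 5 adapts the size–width method of Clegg, Edmonds, and Impagliazzo (1996) and Ben-Sasson and Wigderson (2001), with conditioning in place of restriction. Atserias and Hakoniemi (2019) prove a related size–degree tradeoff for sum-of-squares proofs.

## 7. Future Work

One question is whether the gap can be widened from $1$ versus $1-\gamma$ to $1$ versus $\varepsilon$ while keeping the optimal exponent. Parallel repetition does not do this directly, because it raises the number of histories to a power. Another is whether the same exponent is needed when the agents' observations are noisy and conditionally independent given the state. On the algorithmic side, it would be useful to know which inference rules beyond Definition 3 help on natural problems.

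## 8. Conclusions

Clustering and incremental expansion let heuristic search go far beyond brute force on many problems. We have shown that, on one fixed Dec-POMDP, GMAA\*-ICE nevertheless gains at most one stage. The same holds after flattening or reordering the search, reusing refuted partial policies, and strengthening the heuristic to sum-of-squares bounds of small linear degree. A better worst-case guarantee requires reasoning outside this class.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We treat the case in which $B$ is generated on $G_{00}\cup G_{11}$. The other case follows by exchanging the diagonals in the initial labeling below. The counting argument treats all four copies of $G$ alike.

**Lines.** A *line* is the set of $\Delta$ squares in one row or one column of a local view. Each line belongs to two vertices, which order its squares in the same way.

- Row $i$ joins $X\in G_{00}$ to $g_iX\in G_{10}$, and $X\in G_{01}$ to $g_iX\in G_{11}$.
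- Column $j$ joins $X\in G_{00}$ to $Xg_j\in G_{01}$, and $X\in G_{10}$ to $Xg_j\in G_{11}$.

Each square lies on four lines, its *sides*. If $S,T\subseteq G$ have at most $\lambda N$ elements each, then (4.2) gives
$$\#\{(X,i):X\in S,\ g_iX\in T\}\le2\lambda\Delta\sqrt{|S||T|}\le\lambda\Delta(|S|+|T|). \tag{A.1}$$
The same holds for multiplication on the right.

**Labelings.** A *labeling* puts a word of $C'$ on each row and a word of $C$ on each column. A line is *active* if its word is nonzero. At a vertex $v$, the row words form a matrix $y_v^{\rm row}$ and the column words form a matrix $y_v^{\rm col}$. Put
$$\mu_v=y_v^{\rm row}-y_v^{\rm col}.$$
The matrices $\mu_v$ for $v\in G_{ab}$ assemble into a vector $\mu_{ab}\in\mathbb F^Q$. Each side of a square has one end on each diagonal, so
$$\mu_{00}+\mu_{11}=\mu_{10}+\mu_{01}. \tag{A.2}$$

Every line has exactly one end in $G_{10}\cup G_{01}$, so we can choose an initial labeling separately at these vertices. If $v\in U$ or $x_v=0$, use zero words. Otherwise, choose words with $\mu_v=x_v$ for $v\in G_{10}$, and with $\mu_v=-x_v$ for $v\in G_{01}$.

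This labeling has at most $4\Delta|x|\le\lambda N$ active lines. Both sides of (A.2) vanish on every square with no corner in $U$. So does $x-\mu_{10}$.

A *move* at a vertex $v$ adds the same word of $C\otimes C'$ to $y_v^{\rm row}$ and $y_v^{\rm col}$. Moves preserve both sides of (A.2). A move on $G_{00}\cup G_{11}$ changes $\mu_{10}$ by an element of $B$, and a move on the other diagonal leaves $\mu_{10}$ unchanged.

Among the labelings reachable by moves, choose one with the least number $L$ of active lines. Then $L\le\lambda N$. Let $\ell_v$ be the number of active lines at $v$, so that $\sum_v\ell_v=2L$. Any two decompositions of $\mu_v$ into row and column words differ by a move at $v$. Minimality and product expansion therefore give
$$|\mu_v|\ge\kappa\Delta\ell_v\qquad\text{for every vertex }v. \tag{A.3}$$

Put $\epsilon=\kappa^2/8$, so that $\lambda=\epsilon^2/2\le\epsilon/4$. We claim that $L\le4\Delta|U|/\epsilon$. Suppose otherwise. Then $L>0$.

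**Exceptional squares.** Call a vertex *heavy* if $\ell_v>\epsilon\Delta$. Call a square *exceptional* if it is of one of the following kinds.

- It has a corner in $U$. There are at most $\Delta^2|U|\le\epsilon\Delta L/4$ such squares.
- It has two parallel active sides. For fixed $i$, let $S\subseteq G_{00}$ and $T\subseteq G_{01}$ be the vertices whose row $i$ is active, and apply (A.1) for right multiplication. Sum over $i$, and treat columns in the same way. This gives at most $\lambda\Delta L\le\epsilon\Delta L/4$ squares.
- It has two active sides that meet at a vertex that is not heavy. Such a vertex $v$ accounts for at most $\ell_v^2/4\le\epsilon\Delta\ell_v/4$ squares. The total is at most $\epsilon\Delta L/2$.

There are thus at most $\epsilon\Delta L$ exceptional squares. If $\nu_v$ counts those at $v$, then $\sum_v\nu_v\le4\epsilon\Delta L$.

Consider a square in the support of $\mu_v$ that is not exceptional. Both sides of (A.2) vanish on it, so it is also in the support of $\mu_{v'}$, where $v'$ is the opposite corner. It therefore has an active side at $v$ and an active side at $v'$. These are not parallel, so they meet at a corner, and that corner is heavy.

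Let $\ell'_v$ be the number of active lines that join $v$ to a heavy vertex. The previous paragraph and (A.3) give
$$\kappa\Delta\ell_v\le\nu_v+\Delta\ell'_v. \tag{A.4}$$

**Two summations.** Let $\mathcal H$ be the set of heavy vertices, and put $L_{\mathcal H}=\sum_{v\in\mathcal H}\ell_v$. Since $\sum_v\ell'_v=L_{\mathcal H}$, summing (A.4) over all vertices gives
$$L_{\mathcal H}\ge(2\kappa-4\epsilon)L\ge\tfrac32\kappa L. \tag{A.5}$$

Each copy of $G$ contains at most $L\le\lambda N$ heavy vertices, and $|\mathcal H|\le2L/(\epsilon\Delta)$. Apply (A.1) to the four adjacent pairs of copies. At most $2\lambda\Delta|\mathcal H|$ lines have two heavy ends, so
$$\sum_{v\in\mathcal H}\ell'_v\le4\lambda\Delta|\mathcal H|\le8\lambda L/\epsilon=4\epsilon L.$$
Summing (A.4) over $\mathcal H$ now gives $\kappa L_{\mathcal H}\le8\epsilon L=\kappa^2L$. This contradicts (A.5) and proves the claim.

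Finally, put $x'=x-\mu_{10}^{\rm initial}+\mu_{10}^{\rm final}$. Then $x'\in x+B$, and
$$|x'|\le\Delta^2|U|+\Delta L\le(1+32/\kappa^2)\Delta^2|U|\le\Gamma|U|.\qquad□$$

### A.2 Proof of Lemma 4

Put $D=4e$. Since $\eta N\ge1$, we have $D\le8\eta N$, and hence $2D\Gamma\le cN/2$.

For an $\mathbb F$-linear form $\xi$ in $w$, let $\|\xi\|$ be the number of variables $w_v$ on which it depends. Each $x\in\mathbb F^Q$ defines the form
$$\xi_x(w)=\langle x,\partial w\rangle=\sum_{v\in G_{00}\cup G_{11}}\langle x_v,w_v\rangle.$$
This form depends on $w_v$ exactly when $x_v\notin W^\perp=C_1^\perp\boxplus C_2^\perp$.

Apply Lemma 1 to the dual codes, with $B$ generated on $G_{10}\cup G_{01}$. By (4.3), this $B$ is orthogonal to $z$ and to every $\partial w$. We obtain the following statement.

> $(*)$ If $|x|\le cN$, then there is $x'$ with $\xi_{x'}=\xi_x$, $\langle x',z\rangle=\langle x,z\rangle$ and $|x'|\le\Gamma\|\xi_x\|$.

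Call $\xi$ *derivable* if $\|\xi\|\le2D$ and $\xi=\xi_x$ for some *witness* $x$ with $|x|\le cN$. In that case put $s(\xi)=\langle x,z\rangle$.

By $(*)$, every witness can be shortened to weight at most $cN/2$ without changing this number. Two shortened witnesses of the same form differ by a vector $y$ with $|y|\le cN$ and $\xi_y=0$. Then $\langle y,z\rangle=0$ by $(*)$, so $s$ is well defined.

Adding or subtracting shortened witnesses gives one more property. If $\xi$ and $\xi'$ are derivable and $\|\xi\pm\xi'\|\le2D$, then $\xi\pm\xi'$ is derivable and
$$s(\xi\pm\xi')=s(\xi)\pm s(\xi'). \tag{A.6}$$

Let $\omega$ be a primitive complex fifth root of unity, and put $\chi_\xi(w)=\omega^{\xi(w)}$. The characters with $\|\xi\|\le k$ form a basis of the complex functions of degree at most $k$. For $\|\xi\|\le2D$, define
$$\tilde{\mathbf E}[\chi_\xi]=\begin{cases}\omega^{s(\xi)}&\text{if $\xi$ is derivable,}\\0&\text{otherwise.}\end{cases}$$
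Then $\tilde{\mathbf E}[1]=1$. The functional is real on real functions, because $s(-\xi)=-s(\xi)$.

Among the forms with $\|\xi\|\le D$, call two equivalent if their difference is derivable. By the property above, this is an equivalence relation. Choose a representative $\xi_T$ in each class $T$. For $f=\sum_{\|\xi\|\le D}f_\xi\chi_\xi$, equation (A.6) gives
$$\tilde{\mathbf E}\big[|f|^2\big]=\sum_T\Big|\sum_{\xi\in T}f_\xi\,\omega^{s(\xi-\xi_T)}\Big|^2\ge0.$$

It remains to check perfection. For a square $q$,
$$1-\mathrm{lose}_q(w)=\frac15\sum_{a\in\mathbb F}\omega^{a((\partial w)(q)-z(q))}.$$
The form $a(\partial w)(q)$ depends on at most two variables and has a witness of weight at most $1\le cN$. Its value under $s$ is $az(q)$. Each of the five terms therefore has pseudo-expectation $1$, and $\tilde{\mathbf E}[\mathrm{lose}_q]=0$. □

## References

Atserias, A., & Hakoniemi, T. (2019). Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs. *CCC*.

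Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM, 48*(2).

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*(4).

Clegg, M., Edmonds, J., & Impagliazzo, R. (1996). Using the Groebner basis algorithm to find proofs of unsatisfiability. *STOC*.

Dinur, I., Hsieh, M.-H., Lin, T.-C., & Vidick, T. (2023). Good quantum LDPC codes with linear time decoders. *STOC*.

Golowich, L., & Kaufman, T. (2023). NLTS Hamiltonians and strongly-explicit SoS lower bounds from low-rate quantum LDPC codes. arXiv:2311.09503.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science, 259*.

Helmert, M., & Röger, G. (2008). How good is almost perfect? *AAAI*.

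Hopkins, M., & Lin, T.-C. (2022). Explicit lower bounds against Ω(n)-rounds of sum-of-squares. *FOCS*.

Kalachev, G., & Panteleev, P. (2022). Two-sided robustly testable codes. arXiv:2206.09973.

Koops, W., Jansen, N., Junges, S., & Simão, T. D. (2023). Recursive small-step multi-agent A\* for Dec-POMDPs. *IJCAI*, 5402–5410.

Koops, W., Junges, S., & Jansen, N. (2024). Approximate Dec-POMDP solving using multi-agent A\*. *IJCAI*. arXiv:2405.05662.

Leverrier, A., & Zémor, G. (2022). Quantum Tanner codes. *FOCS*.

Leverrier, A., & Zémor, G. (2023). Decoding quantum Tanner codes. *IEEE Transactions on Information Theory, 69*(8).

Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

Oliehoek, F. A., Spaan, M. T. J., Amato, C., & Whiteson, S. (2013). Incremental clustering and expansion for faster optimal planning in decentralized POMDPs. *Journal of Artificial Intelligence Research, 46*. arXiv:1402.0566.

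Oliehoek, F. A., Spaan, M. T. J., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research, 32*.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. *AAMAS*.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Selberg, A. (1965). On the estimation of Fourier coefficients of modular forms. *Proceedings of Symposia in Pure Mathematics, 8*.

Seuken, S., & Zilberstein, S. (2008). Formal models and algorithms for decentralized decision making under uncertainty. *Autonomous Agents and Multi-Agent Systems, 17*(2).

Szer, D., Charpillet, F., & Zilberstein, S. (2005). MAA\*: A heuristic search algorithm for solving decentralized POMDPs. *UAI*.
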